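\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\D}{{\mathop{}\!\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}

\title[Regularity and Sample Complexity of the C-Convex Dual]{Regularity and Sample Complexity of the Multi-Marginal C-Convex Dual for Irreducible Martingale Transport with Smooth Costs}
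\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the c-convex dual of martingale optimal transport with $n$ marginals on $\R^d$ and a $C^{1,1}$ cost. We assume that consecutive marginals are irreducible, and that each support is compact and interior to the convex hull of the next. For densities bounded above and below on Lipschitz domains we prove two results, for all $n$ and $d$. Every dual maximizer is Lipschitz with a gradient of bounded variation. The dual computed from $N$ samples per marginal, with a large fixed bound on the slopes, converges at the rate $N^{-2/\max(d,4)}$ up to logarithms. For $d\ge4$ no estimator has a better exponent in general. The density bounds cannot be dropped: for $d\geq3$ and $n\ge10$ there is a smooth cost for which, without them, no estimator has a worst-case exponent above $2/(2d-1)$.
\end{abstract}

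\maketitle

\section{Introduction}

Let $\bmu=(\mu_1,\dots,\mu_n)$ be probability measures on $\R^d$ and let $c:(\R^d)^n\to\R$ be a cost. We write $S_1,\dots,S_n$ for the canonical process, $(\F_i)$ for its filtration, $\Pi(\bmu)$ for the set of laws with $S_i\sim\mu_i$, and $\M(\bmu)\subset\Pi(\bmu)$ for the martingale laws among them. The value of the \emph{martingale optimal transport (MOT)} problem is
\begin{equation}\label{eq_mot}
P(\bmu):=\inf_{\Q\in\M(\bmu)}\E_\Q[c(S_1,\dots,S_n)].
\end{equation}
Extending a two-marginal result of \cite{BHP}, Sester \cite{Sester} expressed \eqref{eq_mot} as an unconstrained maximization over potentials $u_2,\dots,u_n$. He proposed to solve it by parameterizing the potentials and replacing the integrals by sample averages. This raises two questions. How regular are the potentials to be learned? How many samples are needed?

In classical optimal transport with a smooth cost, one observation answers both. A $c$-transform is semiconcave, and this yields the rate $N^{-2/d}$, $d\geq 5$, for arbitrary compactly supported marginals, in place of the Lipschitz rate $N^{-1/d}$; see \cite{Chizat,MNW}. In MOT the same observation applies to $u_n$. It does not apply to an earlier potential $u_i$, because all trading positions from date $i$ onwards depend on $x_i$.

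The known results on dual maximizers concern existence in a quasi-sure or measurable sense \cite{BNT,NST,CLS} and Lipschitz regularity for $n=2$, $d=1$ \cite{BLO}. Sampled MOT problems with a relaxed martingale constraint converge in general, and a rate is given for $n=2$, $d=1$ in \cite{GO}. Rates for a distributionally robust relaxation are obtained in \cite{ZBG}. For $d\ge2$ the value is discontinuous in the marginals \cite{BJ}, so some nondegeneracy is needed. Under a quantitative irreducibility condition, Mattesini and Wiesel \cite{MW} recently proved $1/2$-H\"older continuity in $W_1$ for $n=2$, Lipschitz costs and bounded supports. To our knowledge, neither second-order regularity of the intermediate potentials nor the rate $N^{-2/d}$ was known for $n\ge3$, $d\geq2$.

We prove both for $C^{1,1}$ costs, under an irreducibility condition of the same kind and two-sided density bounds. We also show that, in contrast with classical transport, the density bounds are essential. Without them, ten dates suffice for a smooth cost to be as hard as a Lipschitz cost, up to half a dimension in the exponent.

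\subsection{The multi-period convex duality result}

We write $\mu(f)=\int f\D\mu$. The convex biconjugate $f^{**}$ of a function on $\R^d$ is the supremum of its affine minorants. Given $u_2,\dots,u_n:\R^d\to\R$, put
\begin{equation}\label{eq_rec}
c_n(x):=c(x)-\sum_{i=2}^nu_i(x_i),\qquad
c_i(x_1,\dots,x_i):=\big(c_{i+1}(x_1,\dots,x_i,\cdot)\big)^{**}(x_i),\quad i<n.
\end{equation}

\begin{prop}[\cite{Sester}, Proposition 2.1]
Let $d=1$. Let $c$ be lower semi-continuous, bounded below by $-C(1+\sum_i|x_i|)$, and integrable under some element of $\M(\bmu)$. Then
\[
P(\bmu)=\sup_{u_i\in L^1(\mu_i),\ i=2,\dots,n}\ \mu_1(c_1)+\sum_{i=2}^n\mu_i(u_i).
\]
\end{prop}

\begin{defn}
A tuple $u=(u_1,\dots,u_n)$ of real-valued Borel functions $u_i\in L^1(\mu_i)$ is \emph{feasible} if $u_1\le c_1$ holds $\mu_1$-a.e. It is a \emph{dual maximizer} if in addition $\sum_i\mu_i(u_i)=P(\bmu)$.
\end{defn}

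\section{Main results}

Throughout, $n\ge2$, and \emph{$c$ is bounded and has a bounded Lipschitz gradient}. Since the marginals will have compact support, a cut-off reduces any $C^{1,1}$ cost to this case.

\begin{defn}\label{def_irr}
Let $\kappa\in(0,1)$. We write $\bmu\in\I_\kappa$ if all $\mu_i$ are supported in $\{|x|\le1/\kappa\}$ and, for each $i<n$,
\begin{itemize}
\item[(I1)] some $\pi\in\M(\mu_i,\mu_{i+1})$ satisfies $\pi\ge\kappa\,\mu_i\otimes\mu_{i+1}$;
\item[(I2)] every point within distance $2\kappa$ of $\supp\mu_i$ is the mean of a probability measure bounded above by $\kappa^{-1}\mu_{i+1}$.
\end{itemize}
Let $\Omega_1,\dots,\Omega_n$ be bounded open sets with Lipschitz boundary, not necessarily connected. We write $\bmu\in\I_\kappa(\Omega_1,\dots,\Omega_n)$ if $\bmu\in\I_\kappa$ and each $\mu_i$ has a density between $\kappa\one_{\Omega_i}$ and $\kappa^{-1}\one_{\Omega_i}$.
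\end{defn}

The class $\I_\kappa$ quantifies a familiar assumption. By Lemma~\ref{lem_irr}, compactly supported marginals lie in some $\I_\kappa$ as soon as consecutive pairs are irreducible and each support is interior to the convex hull of the next.

\begin{thm}[Regularity]\label{thm_reg}
Let $\bmu\in\I_\kappa$. Assume that $\mu_i$ has a density $\rho_i$ with $\kappa w_i\le\rho_i\le\kappa^{-1}w_i$ for some $w_i\in BV(\R^d)$, $i=1,\dots,n$. Then dual maximizers exist. After subtracting affine functions with sum zero and modifying on null sets, every dual maximizer consists of $C$-Lipschitz functions on $\R^d$ satisfying
\begin{equation}\label{eq_reg}
\int\big|u_i(x+h)+u_i(x-h)-2u_i(x)\big|\D\mu_i(x)\le C|h|^2,\qquad h\in\R^d,\ i=1,\dots,n.
\end{equation}
Here $C$ depends only on $n,d,c,\kappa$ and the total variations $|Dw_i|(\R^d)$. In particular, $\nabla u_i$ has bounded variation on every open set on which $\rho_i$ is bounded away from zero.
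\end{thm}

To define the estimator, write each biconjugate in \eqref{eq_rec} as a double Legendre transform and bound the slope by $L>0$. That is, for compactly supported probability measures $\bnu=(\nu_1,\dots,\nu_n)$, not necessarily in convex order, put $c_n^L:=c$ and
\begin{align}
c_i^L(x_1,\dots,x_i)&:=\max_{|p|\le L}\ \inf_{y\in\supp\nu_{i+1}}\Big\{c^L_{i+1}(x_1,\dots,x_i,y)-u_{i+1}(y)-p\cdot(y-x_i)\Big\},\label{eq_recL}\\
P_L(\bnu)&:=\sup_{u_2,\dots,u_n\text{ continuous}}\ \nu_1(c_1^L)+\sum_{i=2}^n\nu_i(u_i).\notag
\end{align}
We observe $N$ samples from each $\mu_i$, all independent, and denote the empirical measures by $\widehat\bmu=(\widehat\mu_1,\dots,\widehat\mu_n)$. The minimax risk over a class $\mathcal C$ of marginals is
\[
\mathfrak R_N(\mathcal C):=\inf_{\widehat T}\sup_{\bmu\in\mathcal C}\E\big|\widehat T-P(\bmu)\big|,
\]
where $\widehat T$ runs over all measurable functions of the samples.

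\begin{thm}[Sample complexity]\label{thm_rate}~
\begin{itemize}
\item[(a)] There is $L_0$, depending only on $n,d,\kappa,\|c\|_\infty$, such that for all $L\ge L_0$, $N\ge2$ and $\bmu\in\I_\kappa(\Omega_1,\dots,\Omega_n)$,
\[
\E\big|P_L(\widehat\bmu)-P(\bmu)\big|\le C\,(\log N)^{2n+2}\,N^{-2/\max(d,4)}.
\]
Here $C$ depends only on $n,d,c,\kappa,L$ and the sets $\Omega_i$.
\item[(b)] For every $d\ge4$ and $n\ge2$ there are $c\in C_c^\infty$, $\kappa$ and $\Omega_1,\dots,\Omega_n$ such that, for every $\eta>0$ and all large $N$,
\[
\mathfrak R_N\big(\I_\kappa(\Omega_1,\dots,\Omega_n)\big)\ge N^{-2/d-\eta}.
\]
\end{itemize}
\end{thm}

\begin{thm}[No density bounds]\label{thm_rough}
For every $d\ge3$ and $n\ge10$ there are $c\in C_c^\infty$, $\kappa$ and $C$ such that, for every $\eta>0$ and all large $N$,
\[
N^{-1/(d-1/2)-\eta}\le\mathfrak R_N(\I_\kappa)\le CN^{-1/d}.
\]
\end{thm}

All proofs are given in Section~\ref{sec_proof}.

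\begin{rem}~
\begin{itemize}
\item[(a)] Theorems~\ref{thm_reg} and \ref{thm_rate}(a) rest on one operation, Lemma~\ref{lem_shift}. One may raise $u_i$ to a local concave envelope, provided that all later potentials are lowered to local convex envelopes. At an optimum, convexity of $u_i$ is therefore paid for by concavity at later dates. The density bounds turn this into a backward induction.
\item[(b)] Theorem~\ref{thm_rough} shows that the classical route to $N^{-2/d}$ is closed. Suppose that, for its cost, a uniformly bounded family of tuples with $u_1\le c_1$ contained a maximizer for every $\bmu\in\I_\kappa$ and had sup-norm metric entropy $O(\varepsilon^{-\gamma})$ on $\{|x|\le 1/\kappa\}$, where $2<\gamma<d-\frac12$. Maximizing $\sum_i\widehat\mu_i(u_i)$ over this family would give the rate $N^{-1/\gamma}$ by Dudley's bound, a contradiction. In particular, maximizers cannot be chosen Lipschitz and semiconcave uniformly over $\I_\kappa$.
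\item[(c)] The marginal $\mu_i$ is the joint law of all $d$ assets at date $i$. Our constants grow with $n$. We have not optimized the power of the logarithm or the number ten, and the exact exponent in Theorem~\ref{thm_rough} remains open.
\end{itemize}
\end{rem}

\subsection{Discussion of the results and relation to numerics}

Computing $P_L(\widehat\bmu)$ is an unconstrained concave maximization in at most $(n-1)N$ variables, the values of the potentials at the sample points. It is the sampled objective of \cite[Section 2.1]{Sester}, optimized over all potentials, with one change: the slopes are bounded. Some change is necessary. Adding $p\cdot x$ to $u_2$ changes the untruncated objective by the scalar product of $p$ with the difference of two sample means. For marginals with densities its supremum is therefore almost surely infinite.

By Theorem~\ref{thm_rate}, a fixed bound on the slopes is the only regularization needed. It requires no smoothing of the data and no restriction on the potentials. For $d\ge4$, accuracy $\varepsilon$ takes $\varepsilon^{-d/2+o(1)}$ samples, with an exponent that does not depend on the number of dates. Without density bounds, $\varepsilon^{-d+1/2+o(1)}$ samples can be necessary, which is almost the square. These are statements about samples, not running time. They do not cover unbounded supports, such as the log-normal marginals used in \cite{Sester}.

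\section{Proofs}\label{sec_proof}

The letter $C$ denotes constants that may change from line to line. Let $\ell$ be a Lipschitz constant of $c$ for the norm $\sum_i|x_i|$. Fix $\Lambda\geq0$ such that, for all $i,x,h$,
\begin{equation}\label{eq_Lambda}
c(x_1,\dots,x_{i-1},x_i+h,\dots,x_n+h)\le c(x)+h\cdot\sum_{j\ge i}\nabla_jc(x)+\Lambda|h|^2.
\end{equation}

\subsection{Irreducibility and bounded slopes}

\begin{lem}\label{lem_irr}
Let $\mu,\nu$ have compact support, with $\supp\mu$ contained in the interior $U$ of $\conv\supp\nu$. Assume irreducibility in the sense of \cite{DT}: for some $\pi\in\M(\mu,\nu)$, the kernels satisfy $\conv\supp\pi_x=\overline U$ for $\mu$-a.e.\ $x$. Then $(\mu,\nu)\in\I_\kappa$ for all small $\kappa$.
\end{lem}

\begin{proof}
The means of probability measures $\le k\nu$ form convex sets, increasing in $k$, whose union is dense in $\overline U$. Hence each compact subset of $U$ lies in one of them. This gives (I2). By Jensen's inequality it also gives $f\le C\nu(f)$ on each such compact set, for all convex $f\ge0$.

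Assume that the common mean is $0$; it lies in $U$. We claim that for some $t>0$ the dilation of $\mu$ by $1+t$ is below $\nu$ in convex order. Otherwise there are convex $f_k\ge0=f_k(0)$ with $\nu(f_k)<\int f_k((1+1/k)x)\D\mu$. By the bound above, for large $k$ we may normalize $\nu(f_k)=1$. A subsequence then converges locally uniformly on $U$ to a convex $f\ge0=f(0)$ with $\mu(f)\ge1$.

The formula $f(y)=\sup_{0\le s<1}f(sy)$ extends $f$ to a lower semi-continuous convex function on $\overline U$. Since $f_k(y)\ge f_k(sy)$, Fatou's lemma gives $\nu(f)\le1$. Thus $\pi_x(f)=f(x)$ for $\mu$-a.e.\ $x$, and $f$ agrees $\pi_x$-a.e.\ with a supporting affine function at $x$. The set where they agree is closed and convex, so it is $\overline U$. A nonnegative affine function with an interior zero vanishes, which contradicts $\mu(f)\ge1$.

Strassen's theorem \cite{Strassen} now gives a kernel $\gamma_x$ from $\mu$ to $\nu$ with mean $(1+t)x$. The kernel $(\gamma_x+t\nu)/(1+t)$ proves (I1).
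\end{proof}

Put $K:=\ell+2L$. Let $\U_L$ be the set of tuples of $K$-Lipschitz functions $u_i:\R^d\to\R$ for which there are maps $\Delta_i:(\R^d)^i\to\{|p|\le L\}$ with
\begin{equation}\label{eq_hedge}
\sum_{i=1}^nu_i(x_i)+\sum_{i=1}^{n-1}\Delta_i(x_1,\dots,x_i)\cdot(x_{i+1}-x_i)\le c(x)\qquad\text{for all }x\in(\R^d)^n.
\end{equation}
No measurability of $\Delta_i$ is required. The set $\U_L$ is convex. By Tychonoff's theorem, applied to the maps $\Delta_i$, it is closed under pointwise convergence.

\begin{lem}\label{lem_basic}~
\begin{itemize}
\item[(a)] For compactly supported $\bmu$, every $u\in\U_L$ is feasible, and every feasible $u$ satisfies $\sum_i\mu_i(u_i)\le P(\bmu)$.
\item[(b)] If continuous functions $u_i$ on compact sets $X_i$ satisfy \eqref{eq_hedge} on $\prod_iX_i$ with $|\Delta_i|\le L$, then some $\bar u\in\U_L$ has $\bar u_i\ge u_i$ on $X_i$.
\item[(c)] We have $P_L(\bnu)=\max_{u\in\U_L}\sum_i\nu_i(u_i)$. For all $\bnu$ supported in a given ball, the maximum is attained in one convex set $\mathcal K\subset\U_L$ that is compact for locally uniform convergence.
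\end{itemize}
\end{lem}

\begin{proof}
(a) This is the argument of \cite[Section 3]{Sester}. From \eqref{eq_hedge}, backward induction gives
\[
c_i\ge u_1(x_1)+\sum_{j<i}\Delta_j\cdot(x_{j+1}-x_j),
\]
because for $i\geq 2$ the right-hand side is affine in $x_i$. Next, let $\Q\in\M(\bmu)$. Integrating the affine minorants of $c_{i+1}(S_1,\dots,S_i,\cdot)$ against the conditional law of $S_{i+1}$ gives, inductively, $c_i\le\E_\Q[c_n\mid\F_i]$ a.s. Take $i=1$.

(b) Let $\bar u_i(x):=\max_{x'\in X_i}\{u_i(x')-K|x-x'|\}$, attained at $x'=T_ix$, and use the positions $\Delta_i(T_1x_1,\dots,T_ix_i)$. Moving from $(T_ix_i)_i$ to $x$ changes the trading gain by at most $2L\sum_i|x_i-T_ix_i|$ and the cost by at most $\ell\sum_i|x_i-T_ix_i|$. Hence \eqref{eq_hedge} holds. A similar extension is used in \cite{BDHN}.

(c) If $u\in\U_L$, choosing $p=\Delta_i$ in \eqref{eq_recL} gives inductively $c_1^L\ge u_1$. Conversely, let $u_2,\dots,u_n$ be continuous. The functions $c_i^L$ are Lipschitz, and the maximizers $p$ in \eqref{eq_recL} give \eqref{eq_hedge} on $\prod_i\supp\nu_i$ with $u_1=c_1^L$. Now apply (b).

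For attainment, normalize $u_i(0)=0$ for $i\ge2$, so that $u_1(0)\le c(0)$. Since $(-\|c\|_\infty,0,\dots,0)\in\U_L$, we may also impose $u_1(0)\ge-C$. The resulting set is compact by the Arzel\`a--Ascoli theorem.
\end{proof}

The next proof repairs the drift of a coupling by using the coupling in (I1) as a reservoir. For $n=2$ this method appears in \cite[Proposition 4.2]{MW}. We need a bound that is linear in the drift.

\begin{prop}\label{prop_exact}
There is $L_0=L_0(n,d,\kappa,\|c\|_\infty)$ such that $P_L(\bmu)=P(\bmu)$ for all $L\ge L_0$ and $\bmu\in\I_\kappa$. Consequently, for such $L,\bmu$ and any compactly supported $\bnu$,
\begin{equation}\label{eq_W1}
|P_L(\bnu)-P(\bmu)|\le K\sum_iW_1(\nu_i,\mu_i).
\end{equation}
\end{prop}

\begin{proof}
For $\Q\in\Pi(\bmu)$ let
\[
e_i(\Q):=\E_\Q\big|\E_\Q[S_{i+1}-S_i\mid\F_i]\big|=\sup_{\Delta}\E_\Q[\Delta(S_1,\dots,S_i)\cdot(S_{i+1}-S_i)],
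\]
where the supremum runs over continuous $\Delta$ with $|\Delta|\le1$. Each $e_i$ is Lipschitz in total variation. We show that $\Q$ is within $C\sum_ie_i(\Q)$ of $\M(\bmu)$ in total variation.

Fix $i$ and put $\nu=\mu_{i+1}$. Let $\lambda$ be the law of $z=(S_1,\dots,S_i)$, and write $x$ for the last entry of $z$. Let $\gamma_z$ be the conditional law of $S_{i+1}$ and $x+b_z$ its mean. Then $\int b_z\D\lambda=0$. Put
\[
t_z:=\frac{|b_z|}{\kappa+|b_z|},\qquad \bar t:=\int t_z\D\lambda\le \frac{e_i(\Q)}{\kappa},\qquad\tau:=\frac{\bar t}{\kappa^2}.
\]
By (I2) there is a probability measure $J_z\le\nu/\kappa$ with mean $x-\kappa b_z/|b_z|$, where $0/0=0$. It can be chosen measurably: cover the $\kappa$-neighbourhood of $\supp\mu_i$ by finitely many simplices inside the $2\kappa$-neighbourhood, and interpolate between their vertices. The measure $(1-t_z)\gamma_z+t_zJ_z$ has mean $x$.

The measures $A:=\int t_zJ_z\D\lambda$ and $B:=\int t_z\gamma_z\D\lambda$ have equal mass. Their first moments differ by $\int b_z\D\lambda=0$, and $A\le\tau\kappa\nu$. With $\pi$ from (I1), put
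\[
\gamma_z':=(1-\tau)\big[(1-t_z)\gamma_z+t_zJ_z+B-A\big]+\tau\pi_x
\]
if $\tau<1$, and $\gamma'_z:=\pi_x$ otherwise. Since $\tau\pi_x\ge A$, this is a probability measure. It has mean $x$, and $\int\gamma'_z\D\lambda=\nu$. The laws $\Gamma=\lambda\otimes\gamma$ and $\Gamma'=\lambda\otimes\gamma'$ have a common part $\Gamma_0=\Gamma\wedge\Gamma'$ of mass at least $1-\tau-\bar t$.

Continue $\Gamma_0$ and $\Gamma-\Gamma_0$ up to date $n$ with the conditional laws of $\Q$. The measures $\Gamma'-\Gamma_0$ and $\Gamma-\Gamma_0$ have the same last marginal. We may therefore continue $\Gamma'-\Gamma_0$ with the conditional law of the future given $S_{i+1}$ under the continuation of $\Gamma-\Gamma_0$. This extends $\Gamma'$ to some $\Q'\in\Pi(\bmu)$ with $e_i(\Q')=0$, $\Q'=\Q$ on $\F_i$, and $\|\Q'-\Q\|\le Ce_i(\Q)$. Doing this for $i=1,\dots,n-1$ in turn proves the claim.

Hence, for $L$ large and with $\Delta_i$ continuous and bounded by $L$,
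\[
P(\bmu)\le\inf_{\Q\in\Pi(\bmu)}\sup_{\Delta}\E_\Q\Big[c-\sum_i\Delta_i\cdot(S_{i+1}-S_i)\Big].
\]
The expectation is affine and continuous in each argument, and $\Pi(\bmu)$ is convex and weakly compact. By the minimax theorem we may exchange $\inf$ and $\sup$. Kantorovich duality for continuous costs on compact spaces \cite{Kellerer} and Lemma~\ref{lem_basic}(b),(c) then give $P(\bmu)\le P_L(\bmu)$. The reverse inequality and \eqref{eq_W1} follow from Lemma~\ref{lem_basic}(a),(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_reg}}

Let $\mathcal P_r$ be the set of finitely supported probability measures on $\{|h|\le r\}$ with mean zero. For $\xi\in\mathcal P_r$ write $(\xi f)(x):=\int f(x+h)\D\xi(h)$.

Translating trajectories is the classical way to prove semiconcavity of value functions in optimal control \cite{CS}. In the next lemma the translation starts at date $i$, and its law may depend on the state at that date.

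\begin{lem}\label{lem_shift}
Let $u\in\U_L$, $1\le i\le n$ and $\emptyset\neq\mathcal N\subset\mathcal P_r$. Define
\[
v_j:=u_j\ \ (j<i),\qquad v_i:=\sup_{\xi\in\mathcal N}\Big\{\xi u_i-\Lambda\int|h|^2\D\xi\Big\},\qquad v_j:=\inf_{\xi\in\mathcal N}\xi u_j\ \ (j>i).
\]
Then $v\in\U_L$.
\end{lem}

\begin{proof}
All $v_j$ are $K$-Lipschitz. Evaluate \eqref{eq_hedge} at $(x_1,\dots,x_{i-1},x_i+h,\dots,x_n+h)$ and integrate against $\xi\in\mathcal N$. The only increment that depends on $h$ is the one from $i-1$ to $i$. It is multiplied by $\Delta_{i-1}$, which does not depend on $h$, and $\xi$ has mean zero. With \eqref{eq_Lambda} we obtain
\[
\sum_{j<i}u_j(x_j)+\sum_{j\ge i}\xi u_j(x_j)+\sum_{j<n}\Delta^\xi_j(x_1,\dots,x_j)\cdot(x_{j+1}-x_j)\le c(x)+\Lambda\int|h|^2\D\xi .
\]
Here $|\Delta_j^\xi|\le L$, and $\Delta^\xi_j=\Delta_j$ for $j<i$. Now choose $\xi=\xi(x_i)$ attaining $v_i(x_i)$ up to $\varepsilon$. The positions remain adapted, because only those with $j\ge i$ depend on $\xi$. Hence $(v_1,\dots,v_i-\varepsilon,\dots,v_n)\in\U_L$. Let $\varepsilon\to0$.
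\end{proof}

Put $\delta_hf(x):=\frac12\big(f(x+h)+f(x-h)\big)-f(x)$. If $f$ is $K$-Lipschitz and $w\in BV(\R^d)$, then
\begin{equation}\label{eq_parts}
\Big|\int w\,\delta_hf\D x\Big|=\frac12\Big|\int\big(f(x+h)-f(x)\big)\big(w(x+h)-w(x)\big)\D x\Big|\le\frac K2|h|^2\,|Dw|(\R^d).
\end{equation}
Take $L$ large enough for Proposition~\ref{prop_exact} to apply on $\I_{\kappa/2}\supset\I_\kappa$. Let $\mathcal S$ be the set of $u\in\mathcal K$ with $\sum_i\mu_i(u_i)=P(\bmu)$. It is nonempty, convex and compact, and it consists of dual maximizers.

\emph{Step 1: elements of $\mathcal S$ satisfy \eqref{eq_reg}.} Apply Lemma~\ref{lem_shift} with $\mathcal N$ consisting of the point mass at $0$ and the uniform law on $\{\pm h\}$. Then $v_i=u_i+(\delta_hu_i-\Lambda|h|^2)^+$ and $v_j=u_j-(\delta_hu_j)^-$ for $j>i$. Optimality of $u$ gives
\begin{equation}\label{eq_key}
\mu_i\big((\delta_hu_i-\Lambda|h|^2)^+\big)\le\sum_{j>i}\mu_j\big((\delta_hu_j)^-\big).
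\end{equation}
Let $a_i:=\mu_i(|\delta_hu_i|)$. Using $|t|=2t^+-t$, \eqref{eq_parts} and \eqref{eq_key}, we get
\[
a_i\le\frac1\kappa\int w_i|\delta_hu_i|\D x\le\frac2{\kappa^2}\Big(\Lambda|h|^2+\sum_{j>i}a_j\Big)+\frac{K}{2\kappa}|h|^2|Dw_i|(\R^d).
\]
Backward induction proves \eqref{eq_reg}. For a unit vector $e$, the functions $2t^{-2}\delta_{te}u_i$ converge to $\partial^2_{ee}u_i$ in distributions as $t\to0$. They are bounded in $L^1$ of any open set where $\rho_i$ is bounded away from zero. By polarization, $D^2u_i$ is a finite measure there.

\emph{Step 2: arbitrary maximizers.} Let $\mathcal A$ be the finite-dimensional space of tuples of affine functions with sum zero. Then $\mathcal S+\mathcal A$ is closed and convex in $\prod_iL^1(\mu_i)$. Suppose that a dual maximizer $v$ lies outside it, and write $\langle g,u\rangle=\sum_i\mu_i(g_iu_i)$. The Hahn--Banach theorem gives bounded functions $g_i$ such that $\langle g,\cdot\rangle$ vanishes on $\mathcal A$ and
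\begin{equation}\label{eq_sep}
\langle g,v\rangle>\max_{u\in\mathcal S}\langle g,u\rangle.
\end{equation}
The measures $g_i\mu_i$ thus have the same mass and the same first moment. Subtracting one constant from all $g_i$ preserves this and \eqref{eq_sep}, so we may assume that the mass is zero.

For small $t>0$, the marginals $\mu_i^t=(1+tg_i)\mu_i$ belong to $\I_{\kappa/2}$. Condition (I2) is clear. For (I1), take $\pi$ from Definition~\ref{def_irr} and let $k(y):=g_{i+1}(y)-\E_\pi[g_i(S_i)\mid S_{i+1}=y]$. The function $k$ is bounded, and $k\mu_{i+1}$ has mass and first moment zero. Hence $(1+tg_i(x))\pi+t\,\mu_i\otimes(k\mu_{i+1})$ is a suitable martingale coupling.

Let $u^t\in\mathcal K$ be optimal for $\bmu^t$. Since $v$ is feasible for $\bmu^t$,
\[
P(\bmu)+t\langle g,v\rangle\le P(\bmu^t)=\sum_i\mu_i(u_i^t)+t\langle g,u^t\rangle\le P(\bmu)+t\langle g,u^t\rangle.
\]
Any limit point of $u^t$ as $t\to0$ therefore lies in $\mathcal S$ and contradicts \eqref{eq_sep}. \qed

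\subsection{Proof of Theorem~\ref{thm_rate}(a)}

Theorem~\ref{thm_reg} does not apply to empirical marginals. Instead we use Lemma~\ref{lem_shift} to turn an empirical maximizer into a good competitor for $\bmu$. Define the local envelopes
\[
f^r:=\sup_{\xi\in\mathcal P_r}\xi f,\qquad f_r:=\inf_{\xi\in\mathcal P_r}\xi f.
\]
They preserve Lipschitz constants and satisfy $f_r\le f\le f^r$, $(f^r)^s\le f^{r+s}$ and $(f_r)_s\ge f_{r+s}$. Put
\[
\bar d:=\max(d,4),\qquad b:=N^{-1/\bar d}\log N.
\]
The next lemma gives a second-order error for functions that are merely Lipschitz.

\begin{lem}\label{lem_sample}
Let $\Omega$ be bounded and open with Lipschitz boundary. Let $\mu$ have a density between $\kappa\one_\Omega$ and $\kappa^{-1}\one_\Omega$, and let $\widehat\mu$ be its empirical measure. There are $C_0,N_0$, depending only on $\Omega,\kappa,K$, such that for $N\ge N_0$ the following holds with probability at least $1-1/N$. For all $K$-Lipschitz $f$, all $r\in[b,N^{-1/(2\bar d)}]$ and all $R\ge C_0r\log N$,
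\[
\widehat\mu(f)\le\mu\big((f^R)_r\big)+C_0r^2.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the event.} Let $\mathcal Q_\rho$ be the family of half-open dyadic cubes of side $\rho$ that meet $\Omega$, and put $\varepsilon(\rho):=(\log N/(N\rho^d))^{1/2}$. There are at most $CN$ such cubes with $\rho\in[b,1]$, and $Nb^d\ge\log N$. On each cube $Q$, with centre $x_Q$, apply Bernstein's inequality to $\one_Q$ and to the coordinates of $\rho^{-1}(x-x_Q)\one_Q$. With probability at least $1-1/N$ we get
\begin{equation}\label{eq_event}
|(\widehat\mu-\mu)(a\one_Q)|\le C\varepsilon(\rho)\int_Q|a|\D x\qquad\text{for all affine }a,\ Q\in\mathcal Q_\rho,\ b\le\rho\le1.
\end{equation}
We work on this event.

Let $\theta\in(0,\frac12)$ be a constant, chosen in Step 4. The constants $C$ in Steps 1--3 do not depend on it. By the choice of $b$, for large $N$,
\begin{equation}\label{eq_sum}
\sum_{\rho\in[b,1]\text{ dyadic}}\rho^2\varepsilon(\rho)\le C(\log N)^{3/2}N^{-1/2}\max(1,b^{2-d/2})\le C(\log N)^{-1/2}b^2\le\theta b^2.
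\end{equation}
In particular $\varepsilon(\rho)\le\theta$ and $\widehat\mu(Q)\le C\rho^d$ for all these cubes. Fix a dyadic $s\in[r/\theta,2r/\theta)$, so that $s<1$ for large $N$, and put $s':=9\sqrt d\,s$. We shall use that $\one_\Omega\in BV(\R^d)$ and that the $\rho$-neighbourhood of $\partial\Omega$ has volume $O(\rho)$.

Let $G$ be any $K$-Lipschitz function, and put $H:=G^{s'}$ and $D:=s^2+\int_\Omega(H-G)\D x$. We claim that
\begin{equation}\label{eq_claim}
\mu(G)\le\mu(H_r)+C\theta D,\qquad\widehat\mu(G)\le\mu(H)+C\theta D.
\end{equation}

\emph{Step 2: the first inequality.} Fix a smooth even probability density $\varphi$, supported in $[-4,4]^d$ and positive on $[-3,3]^d$. Write $\varphi_{(s)}=s^{-d}\varphi(\cdot/s)$ and $W:=H-G*\varphi_{(s)}$. For $Q\in\mathcal Q_s$, let $mQ$ be the closed concentric cube of side $ms$, and let $g_Q$ be the concave envelope of $G$ on $9Q$. Then $G\le g_Q\le H$ on $9Q$.

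Let $x_0$ minimize $W$ on $\overline Q$, put $w_Q:=W(x_0)$, and let $a_Q\ge g_Q$ be a supporting affine function at $x_0$. Then
\[
0\le\int(a_Q-g_Q)(x_0+h)\varphi_{(s)}(h)\D h=g_Q(x_0)-g_Q*\varphi_{(s)}(x_0)\le w_Q.
\]
So the nonnegative convex function $a_Q-g_Q$ has average at most $Cw_Q$ on $5Q$. By convexity,
\begin{equation}\label{eq_local}
a_Q-g_Q\text{ is bounded by }Cw_Q\text{ on }4Q\text{ and is }(Cw_Q/s)\text{-Lipschitz on }3Q.
\end{equation}
We have $|W|\le Cs$, and $|\int_\Omega(G-G*\varphi_{(s)})\D x|\le Cs^2$ by \eqref{eq_parts}. The cubes cover a volume $O(s)$ outside $\Omega$. Therefore
\begin{equation}\label{eq_w}
\sum_{Q\in\mathcal Q_s}s^dw_Q\le\int_\Omega W\D x+Cs^2\le CD.
\end{equation}
Since $r\le\theta s$, \eqref{eq_local} gives $H_r\ge g_Q-C\theta w_Q\ge G-C\theta w_Q$ on $Q$. Integrating proves the first inequality in \eqref{eq_claim}.

\emph{Step 3: the second inequality.} Put $g:=\sum_Q\one_Qg_Q$ and $A_s:=\sum_Q\one_Qa_Q$, with sums over $\mathcal Q_s$. As $G\le g\le H$ on $\Omega$, it suffices to bound $(\widehat\mu-\mu)(g)$.

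Divide each $Q$ into dyadic cubes of side $\rho\in[r,2r)$. On each of them, $g-A_s$ is bounded by $Cw_Q$ and oscillates by at most $C\theta w_Q$. Its masses under $\widehat\mu$ and $\mu$ are at most $C\rho^d$ and differ by at most $C\theta\rho^d$. With \eqref{eq_w} this gives $|(\widehat\mu-\mu)(g-A_s)|\le C\theta D$.

To treat $A_s$, let $m_Q:=\int_{3Q}|G-a_Q|\D x$. Then $m_Q\le Cs^dw_Q+\int_{3Q}(H-G)\D x$. Since $0\le H-G\le Cs$, we get $\sum_Qm_Q\le CD$. The $K$-Lipschitz function $F:=G*\varphi_{(s/4)}$ satisfies
\[
|F-a_Q|+s^2|D^2F|\le Cs^{-d}m_Q\quad\text{on }Q,
\]
and so $\int_\Omega|D^2F|\D x\le CD/s^2$.

For dyadic $\rho\in(s,1]$, let $A_\rho$ be a best affine $L^1$-approximation of $F$ on each cube of $\mathcal Q_\rho$. On cubes inside $\Omega$ the error is at most $C\rho^2\int_Q|D^2F|\D x$, by Poincar\'e's inequality. There are at most $C\rho^{1-d}$ other cubes, and on each the error is at most $C\rho^{d+1}$. As $D\geq s^2$,
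\[
\sum_{Q\in\mathcal Q_\rho}\int_Q|F-A_\rho|\D x\le C\rho^2D/s^2,\qquad s\le\rho\le1.
\]
Apply \eqref{eq_event} to the differences $A_\rho-A_{2\rho}$ and to $A_1-F(0)$, whose $L^1$-norm is bounded. By \eqref{eq_sum},
\[
|(\widehat\mu-\mu)(A_s)|\le C\frac D{s^2}\sum_{\rho}\rho^2\varepsilon(\rho)\le C\theta D.
\]
This completes the proof of \eqref{eq_claim}.

\emph{Step 4: absorbing the errors.} Put $G_0:=f$, $G_{k+1}:=(G_k)^{s'}$ and $D_k:=s^2+\int_\Omega(G_{k+1}-G_k)\D x$. Then $s^2\le D_k\le Cs$. Let $J:=\lceil\log_2N\rceil$. There is $k\in\{1,\dots,2J-1\}$ with
\[
D_{k-1}+D_{k+1}\le4D_k.
\]
Otherwise each such index has a neighbour at which $D$ is more than twice as large. Starting from $J$ and moving $J$ times, we would obtain $Ns^2\le Cs$. This is false for large $N$, because $s\ge N^{-1/4}$.

For this $k$, apply \eqref{eq_claim} to $G_{k-1}$ and to $G_{k+1}$, and use the lower density bound in between:
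\begin{align*}
\widehat\mu(f)\le\widehat\mu(G_{k-1})&\le\mu(G_k)+C\theta D_{k-1}\\
&\le\mu(G_{k+1})-\kappa(D_k-s^2)+C\theta D_{k-1}\\
&\le\mu\big((G_{k+2})_r\big)+\kappa s^2+(4C\theta-\kappa)D_k.
\end{align*}
Choose $\theta$ with $4C\theta\le\kappa$. Since $G_{k+2}\le f^{(2J+1)s'}$ and $s\le2r/\theta$, the lemma follows.
\end{proof}

We now prove Theorem~\ref{thm_rate}(a). The error is bounded by \eqref{eq_W1}, so we may assume that $N$ is large. If $u\in\U_L$ is optimal for $\bmu$, then
\[
P_L(\widehat\bmu)-P(\bmu)\ge\sum_i(\widehat\mu_i-\mu_i)(u_i),
\]
and the right-hand side has $L^1$-norm at most $CN^{-1/2}$.

For the other direction, take $C_0$ valid for all $\Omega_i$ and put
\[
r_1:=b,\qquad R_i:=C_0r_i\log N,\qquad r_{i+1}:=r_i+R_i.
\]
All these radii are at most $Cb(\log N)^n$. Let $\widehat u\in\U_L$ be optimal for $\widehat\bmu$. Apply Lemma~\ref{lem_shift} with $\mathcal N=\mathcal P_{R_i}$ for $i=n,n-1,\dots,1$, in this order. The $i$-th potential is first raised with radius $R_i$. It is then lowered with the radii $R_{i-1},\dots,R_1$, whose sum is at most $r_i$. The result is a tuple $v\in\U_L$ with
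\[
v_i\ge\big((\widehat u_i)^{R_i}\big)_{r_i}-\Lambda R_i^2 .
\]
By Lemma~\ref{lem_sample}, with probability at least $1-n/N$,
\[
P(\bmu)\ge\sum_i\mu_i(v_i)\ge P_L(\widehat\bmu)-Cb^2(\log N)^{2n}.
\]
The remaining event contributes $O(1/N)$ to the expectation. \qed

\subsection{Two tools for the lower bounds}

The first tool is a simple form of the moment matching method of \cite{LNS}; see \cite{NWR} for its use in optimal transport.

\begin{lem}\label{lem_mm}
Let $p$ be a probability measure and let $E_1,\dots,E_M$ be disjoint sets with $p(E_k)\le1/M$. Let $\sigma_k$ be signed measures on $E_k$ of mass zero with $|\sigma_k|\le p$. Put $p_\theta:=p+\sum_k\theta_k\sigma_k$ for $\theta\in[-1,1]^M$. Let $\alpha,\beta$ be laws on $[-1,1]$ with equal moments up to order $q\geq1$. Suppose that a measurable function $T(\theta)$ satisfies
\[
\alpha^{\otimes M}(T\le t)\ge\tfrac78,\qquad\beta^{\otimes M}(T\ge t+2\varepsilon)\ge\tfrac78 .
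\]
If $M\ge4N^{1+1/q}$, then every estimator $\widehat T$ based on $N$ samples from $p_\theta$, possibly randomized, has $\sup_\theta\E|\widehat T-T(\theta)|\ge\varepsilon/4$.
\end{lem}

\begin{proof}
The likelihood with respect to $p^{\otimes N}$ is a product over $k$ of polynomials in $\theta_k$. The degree of the $k$-th factor is at most the number of samples in $E_k$. The two mixtures thus coincide unless some $E_k$ receives more than $q$ samples. Under every $p_\theta$ this has probability at most $M(N/M)^{q+1}\le\frac14$. The two error probabilities of the test $\{\widehat T>t+\varepsilon\}$ therefore sum to at least $\frac34$. Hence $|\widehat T-T|\ge\varepsilon$ has probability at least $\frac14$ under one of the mixtures.
\end{proof}

The second tool pads given marginals so that they belong to $\I_\kappa$. It uses the linear kernel of \cite[Example 1.2]{MW}.

\begin{lem}\label{lem_pad}
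Let $R\ge1$. Let $\gamma_1,\dots,\gamma_n$ be probability measures with a common mean $m$, $|m|\le R$, supported within distance $R$ of $m$. Let $\lambda_i$ be uniform on the shell $\{R_i<|x-m|<2R_i\}$, where $R_i=(24d)^iR$, and put $\mu_i:=\frac12(\gamma_i+\lambda_i)$. Then $\bmu\in\I_\kappa$ for some $\kappa=\kappa(n,d,R)$, and $\M(\lambda_1,\dots,\lambda_n)\ne\emptyset$.
\end{lem}

\begin{proof}
Translate so that $m=0$. The covariance matrix $\Sigma$ of $\mu_{i+1}$ is at least $R_{i+1}^2/(2d)$ times the identity. Hence $|x\cdot\Sigma^{-1}y|\le\frac12$ for $|x|\le3R_i$ and $|y|\le2R_{i+1}$. The probability measure $(1+x\cdot\Sigma^{-1}y)\mu_{i+1}(\D y)$ has mean $x$, and its average over $x\sim\mu_i$ is $\mu_{i+1}$. This gives (I1) and (I2). The same kernel, formed with $\lambda_{i+1}$, couples $\lambda_i$ and $\lambda_{i+1}$.
\end{proof}

In both constructions below only one marginal depends on $\theta$. The samples from the other marginals act as independent randomization.

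\subsection{Proof of Theorem~\ref{thm_rate}(b)}

\emph{A one-dimensional profile.} Put $\psi(\tau):=\sin(2\pi\tau)/(4\pi)$ and $F_\vartheta(\tau):=\tau+\vartheta\psi(\tau)$. For $|\vartheta|\le1$ this is a diffeomorphism of $[0,1]$ with $F_\vartheta(1-\tau)=1-F_\vartheta(\tau)$. Let
\[
\Phi(\vartheta):=\int_0^1\big(F_\vartheta^{-1}(v)-F_1(v)\big)^2\D v .
\]
Differentiation gives $\Phi'(\vartheta)=2\int_0^1\big(F_1(F_\vartheta(\tau))-\tau\big)\psi(\tau)\D\tau$, and then
\[
\Phi''(\vartheta)=2\int_0^1\psi(\tau)^2F_1'\big(\tau+\vartheta\psi(\tau)\big)\D\tau.
\]
The last expression is entire in $\vartheta$ and bounded on $\R$. Its derivative at $0$ is $-8\pi^2\int_0^1\psi^4\D\tau\ne0$. So $\Phi$ is not a polynomial on $[-1,1]$. For every $q$, the Hahn--Banach theorem then gives laws $\alpha,\beta$ with equal moments up to order $q$ and $\beta(\Phi)>\alpha(\Phi)$.

\emph{Marginals and cost.} Let $U=(-\frac12,\frac12)^d$ and $e=(2,0,\dots,0)$, and write $x=(t,x')\in\R\times\R^{d-1}$. Let $A$ be a positive integer, and let $1/a$ be a large multiple of $A$. Divide $U$ into columns parallel to $e$, with cubic cross-sections of side $Aa$. Divide each column into cells of length $a$. There are $M=A^{1-d}a^{-d}$ cells. On each cell let $\tau\in[0,1]$ be the rescaled $t$-coordinate.

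Let $\gamma_1$ have density $F'_{\theta_k}(\tau)$ on the $k$-th cell, and let $\nu$ have density $(F_1^{-1})'(\tau)$ on every cell. For $i\ge2$, let $\gamma_i$ be the average of the translates of $\nu$ by $e$ and $-e$. All $\gamma_i$ have mean zero. Lemma~\ref{lem_pad} gives marginals $\bmu^\theta$ in a class $\I_\kappa(\Omega_1,\dots,\Omega_n)$ that does not depend on $\theta,a,A$.

On the product of the supports define $c$ as follows. It is $|x_2\mp e-x_1|^2$ if $(x_1,x_2)\in\overline U\times(\overline U\pm e)$. It is $0$ if both $x_1$ and $x_2$ lie in their shells, and $1$ if exactly one does. These cases form disjoint compact sets, so $c$ extends to a fixed function in $C_c^\infty$. With $\overline\Phi:=M^{-1}\sum_k\Phi(\theta_k)$, we claim that
\begin{equation}\label{eq_value}
\overline\Phi-C/A\le 2a^{-2}P(\bmu^\theta)\le\overline\Phi+Ca,
\end{equation}
where $C$ depends only on $d$.

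\emph{The lower bound in \eqref{eq_value}.} In each column let $T$ be the increasing map between the $t$-laws of $\gamma_1$ and $\nu$. It preserves the cells. Let $f'(t)=2(t-T(t))$ with $f(-\frac12)=0$, and define $g(T(t)):=(t-T(t))^2-f(t)$. As $t^2-f(t)$ is convex with derivative $2T(t)$, we have $f(t)+g(t')\le(t-t')^2$. By symmetry $f$ vanishes at the ends of every cell, so $|f|\le2a^2$ and $|g|\le3a^2$.

Let $u_1=f$ on each column, lowered by $5a^2$ at points within $3a$ of its lateral boundary. Let $u_2=g$ on the two translates of each column, and let $u_1=u_2=0$ on the shells. Then $u_1(x_1)+u_2(x_2)\le c$ on the supports. Indeed, for different columns either $u_1$ has been lowered or $c\ge9a^2$. The lowered set has $\gamma_1$-measure at most $C/A$, so integration gives the bound.

\emph{The upper bound in \eqref{eq_value}.} We couple within each cell, keeping $x'$ fixed. Measured from the left end of the cell, the quantile functions of $\gamma_1$ and $\nu$ are $X=aF_{\theta_k}^{-1}$ and $Y=aF_1$. For $v\in[0,1]$ define $w(v)$ by
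\[
\int_0^{v+w}(Y+2)+\int_0^{v-w}(Y-2)=2\int_0^vX.
\]
The difference of the two sides is $4w$ plus a function that is $O(a)$ in $C^1([0,1]\times[-1,1])$. For small $a$ there is thus a unique solution with $|w|\le1$, and $|w|+|w'|\le Ca$. Since $\int_0^1X=\int_0^1Y$, we have $w(0)=w(1)=0$. So $v\mapsto v\pm w(v)$ are diffeomorphisms of $[0,1]$.

Send $X(v)$ to $Y(v\pm w(v))\pm2$ with probabilities $\frac12(1\pm w'(v))$. This has the required marginals. Differentiating the defining equation shows that it is a martingale kernel. Its cost is $\int_0^1(X-Y)^2+O(a^3)=a^2\Phi(\theta_k)+O(a^3)$. Keep this martingale constant after date $2$, and mix it with a martingale through the shells. This proves \eqref{eq_value}.

\emph{Conclusion.} Given $q$, fix $A$ with $C/A<\frac12(\beta(\Phi)-\alpha(\Phi))$. Take the largest admissible $a$ with $M\ge4N^{1+1/q}$. By \eqref{eq_value} and the law of large numbers, Lemma~\ref{lem_mm} applies for large $N$ to $p_\theta=\mu_1^\theta$ and $T(\theta)=P(\bmu^\theta)$. Here the $E_k$ are the cells, and $\varepsilon$ is of order $a^2\asymp N^{-2(1+1/q)/d}$. As $q$ is arbitrary, the result follows. \qed

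\subsection{Proof of Theorem~\ref{thm_rough}}

The upper bound follows from \eqref{eq_W1} and the estimate $\E W_1(\widehat\mu_i,\mu_i)\le CN^{-1/d}$, valid for $d\ge3$ and bounded supports \cite{FG}.

For the lower bound we make a smooth cost charge a displacement $\delta$ at order $\delta$, rather than $\delta^2$. The early dates announce a point in a code that magnifies small distances. The late dates check a randomly chosen part of the announcement. The underlying device, writing an interval as a sum of thin Cantor sets, comes from the counterexamples to Sard's theorem in \cite{Whitney,Grinberg}.

\emph{Step 1: the code.} Write $x=(y,t)\in\R^{d-1}\times\R$ and call $t$ the height. Let $k\geq 2$ be even and $\delta:=8^{-k}$. All constants below are independent of $k$. Consider the grid
\[
\mathcal G:=\big(\delta\Z^{d-1}\times\sqrt\delta\,\Z\big)\cap[0,1)^d,\qquad|\mathcal G|=\delta^{-(d-1/2)}.
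\]
Let $\mathcal C:=\{\sum_{j=1}^kb_j8^{-j}:b_j\in\{0,1\}\}$ and $\zeta(\sum_jb_j8^{-j}):=\sum_jb_j8^{-j/2}\in[0,1]$. We apply $\zeta$ to vectors coordinatewise. Looking at the first differing digit in each coordinate gives
\begin{equation}\label{eq_code}
|a-a'|\le6\,|\zeta(a)-\zeta(a')|^2
\end{equation}
for vectors with entries in $\mathcal C$. For $(y,t)\in\mathcal G$ there is a unique decomposition $y=a^0+2a^1+4a^2$ with $a^l\in\mathcal C^{d-1}$.

Split $\{1,\dots,d-1\}$ into two sets $I_1,I_2$ of size at most $d/2$. Label six of the eight \emph{leaves} $\lambda\in\{\pm1\}^3$ by the pairs $(l,I)\in\{0,1,2\}\times\{I_1,I_2\}$, and the other two by $(0,\emptyset)$. Let $\mathrm{pr}_I$ be the projection onto the coordinate subspace $\R^I$. Let $\iota_I$ map $\R^I$ into $\R^{\{1,\dots,d\}\setminus I}$ by an injective relabelling of coordinates. For a leaf $\lambda$ with label $(l,I)$ put $y^\lambda:=8\cdot2^l\,\mathrm{pr}_Ia^l$. The average of $y^\lambda$ over the leaves is $y$.

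\emph{Step 2: a reference martingale.} Draw $(y,t)$ uniformly from $\mathcal G$. Put
\[
z_i:=\big(\zeta(a^{i-1}),-(4-i)10^7\big)\quad(i=1,2,3),\qquad z_4:=(y,t).
\]
Start at $z_1$. For $i\leq 3$, move from $z_i$ to $z_{i+1}$ or to $2z_i-z_{i+1}$ with equal probabilities, and in the second case stay there forever. Stopped paths have height at most $-2\cdot10^7$.

With probability $\frac18$ the path reaches $z_4$. It then continues using signs $\omega_5,\dots,\omega_{10}$. Put $T_j:=10^{11-j}$ and $H_j:=\sum_{i=5}^j\omega_iT_i$, with $H_4=0$. Given $(y,t)$, the signs are independent and fair, except that $\omega_6$ has mean $t/T_6$. With $\lambda=(\omega_7,\omega_8,\omega_9)$ labelled $(l,I)$, let
\begin{gather*}
S_5=(y,t+H_5),\qquad S_6=(y,H_6),\qquad S_9=(y^\lambda,H_9),\\
S_{10}=(y^\lambda,H_{10})+\omega_{10}\,\iota_I\zeta(\mathrm{pr}_Ia^l).
\end{gather*}
Let $S_7$ and $S_8$ be the averages of $S_9$ over the signs not yet drawn; their heights are $H_7$ and $H_8$. Let $S_j=S_{10}$ for $j>10$. This process is a martingale. Denote its marginals by $\gamma_i$. Let $\bmu^0$ be their padding from Lemma~\ref{lem_pad}, with a large $R$ independent of $k$.

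\emph{Step 3: the cost.} For $4\le j\le10$, attach to each word $(\omega_5,\dots,\omega_j)$ the \emph{box} $[-6,6]^{d-1}\times[H_j-1,H_j+1]$. The boxes of one date are disjoint. Each point of $\supp\mu_j^0$ either lies in such a box or has distance at least $1$ from all of them. In the second case we say that it is \emph{outside}.

A path with this alternative at each of the dates $4,\dots,10$ is called \emph{active} if $x_4,\dots,x_{10}$ lie in boxes whose words extend one another. It is \emph{idle} if all these points are outside, and \emph{broken} otherwise. Put $c=0$ on idle paths and $c=1$ on broken paths. On an active path the boxes determine $\omega$ and $(l,I)$, and with $x_j=(y_j,t_j)$ we put
\[
c(x):=(t_5-H_5-t_4)^2+\big|\omega_{10}\,\iota_I^\top(x_{10}-H_{10}e_d)-\mathrm{pr}_Iy_{l+1}\big|^2 .
\]
Within a large ball this prescribes polynomials on finitely many disjoint compact sets, none depending on $k$. So $c$ extends to a fixed function in $C_c^\infty$. It is nonnegative on the product of the supports. It vanishes along the reference martingale and on paths through the shells. Hence $P(\bmu^0)=0$.

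\emph{Step 4: the perturbations.} Inside the boxes, $\mu_5^0$ has an atom of mass $p_0:=1/(32|\mathcal G|)$ at each point of $\mathcal G\pm T_5e_d$. Choose $M\in[|\mathcal G|/4,|\mathcal G|/3]$ disjoint triples $E_m=\{x-\delta e_1,x,x+\delta e_1\}$ in $\mathcal G+T_5e_d$. Let $\sigma_m$ give the three points of $E_m$ the masses $p_0/2,-p_0,p_0/2$. Define $\bmu^\theta$ by $\mu_5^\theta:=\mu_5^0+\sum_m\theta_m\sigma_m$, leaving the other marginals unchanged.

The mean is preserved, so Lemma~\ref{lem_pad} gives $\bmu^\theta\in\I_\kappa$ with a fixed $\kappa$. With $\overline\theta:=M^{-1}\sum_m|\theta_m|$, we claim that
\begin{equation}\label{eq_two}
C^{-1}\delta\,\overline\theta\le P(\bmu^\theta)\le C\delta\,\overline\theta .
\end{equation}
The second inequality follows from Proposition~\ref{prop_exact} and $P(\bmu^0)=0$.

\emph{Step 5: the first inequality in \eqref{eq_two}.} Let $\Q\in\M(\bmu^\theta)$ and $\varepsilon:=\E_\Q[c]$, and write $S_j=(y_j,t_j)$. Broken paths have probability at most $\varepsilon$. Choose $a_*^l\in\mathcal C^{d-1}$ measurably so that $\zeta(a^l_*)$ is nearest to $y_{l+1}$ in every coordinate. Put $y_*:=a_*^0+2a_*^1+4a_*^2$, which is $\F_3$-measurable.

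Let $\mathcal B_j\in\F_j$ be the event that $S_4,\dots,S_j$ lie in boxes whose words extend one another. For $5\le j\le10$ put $Z_j=0$ off $\mathcal B_j$. On $\mathcal B_j$ define
\[
Z_j:=y_j-\bar y_j\quad(5\le j\le9),\qquad Z_{10}:=\mathrm{pr}_Iy_{10}-y_*^\lambda .
\]
Here $\bar y_j$ is the average of $y_*^\lambda$ over the leaves compatible with the word at date $j$. In particular $\bar y_5=\bar y_6=y_*$.

On $\mathcal B_{10}$, the form of $\supp\mu_{10}^0$ forces $S_{10}=(8\cdot2^la,H_{10})+\omega_{10}\iota_I\zeta(a)$ for some $a\in\mathcal C^I$. By \eqref{eq_code} and the choice of $a^l_*$,
\[
|Z_{10}|\le C\,|\zeta(a)-\zeta(\mathrm{pr}_Ia_*^l)|^2\le4C\,|\zeta(a)-\mathrm{pr}_Iy_{l+1}|^2\le4C\,c(S).
\]
Thus $\E_\Q|Z_{10}|\le C\varepsilon$.

For $5\le j\le9$ there is a bounded $\F_j$-measurable linear map $L_j$, zero off $\mathcal B_j$, with
\[
Z_{j+1}-Z_j=L_j(S_{j+1}-S_j)\quad\text{on }\mathcal B_{j+1}.
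\]
For $j=5$ it is the projection onto the $y$-coordinates. For $j=6,7,8$, note that $\bar y_{j+1}-\bar y_j$ is a bounded $\F_j$-measurable vector times $\omega_{j+1}=(t_{j+1}-t_j)/T_{j+1}$. For $j=9$ it is $\mathrm{pr}_I$, because $y_9\in\R^I$ on $\mathcal B_9$.

Consequently $Z_{10}=Z_5+\sum_{j=5}^9L_j(S_{j+1}-S_j)$ on active and on idle paths, and both sides are bounded. Conditioning on $\F_5$ gives $\E_\Q|Z_5|\le C\varepsilon$.

On an active path, $y_5\ne y_*$ implies $|Z_5|\ge\delta$, and $t_5-H_5\ne t_4$ implies $c\ge\delta$. Outside an event of probability $C\varepsilon/\delta$, the path is therefore either idle, or active with $S_5=(y_*,t_4)\pm T_5e_d$. Given $\chi:\mathcal G\to[-1,1]$, put $\Psi(x\pm T_5e_d):=\pm\chi(x)$ for $x\in\mathcal G$, and $\Psi:=0$ elsewhere. Outside the same event,
\[
\Psi(S_5)=\one_{\mathcal B_4}\,\chi(y_*,t_4)\,\frac{t_5-t_4}{T_5}.
\]
The right-hand side is a bounded martingale increment, so $|\mu_5^\theta(\Psi)|\le C\varepsilon/\delta$. Now $\mu_5^0(\Psi)=0$ for every $\chi$. Taking for $\chi$ the sign of the perturbation gives $\mu^\theta_5(\Psi)=2p_0M\overline\theta\ge\overline\theta/64$. This proves \eqref{eq_two}.

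\emph{Step 6: the priors.} Fix $q$, and let $\ell_0,\dots,\ell_q$ be the Lagrange polynomials for the nodes $0,1/q,\dots,1$. For small $\tau>0$, consider the signed measure with mass $\frac12$ at each of $\pm\tau$ and mass $-\frac12(\ell_j(\tau)+\ell_j(-\tau))$ at $j/q$. It annihilates polynomials of degree at most $q$. Its mass is $-1+O(\tau^2)$ at $0$ and $O(\tau^2)$ at the other nodes.

Its normalized negative and positive parts $\alpha,\beta$ thus have equal moments up to order $q$. Their first absolute moments are $O(\tau^2)$ and $\tau+O(\tau^2)$, respectively. Fix $\tau$ so small that, with $C$ from \eqref{eq_two}, the second exceeds $C^2$ times the first.

Take the smallest even $k$ with $M\ge4N^{1+1/q}$. By \eqref{eq_two} and the law of large numbers, Lemma~\ref{lem_mm} applies for large $N$ to $p_\theta=\mu_5^\theta$ and $T(\theta)=P(\bmu^\theta)$. The separation is of order $\delta\asymp N^{-(1+1/q)/(d-1/2)}$. As $q$ is arbitrary, the theorem follows. \qed

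\end{document}
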